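\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\define}{\triangleq}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Kc}{K^{\mathrm{c}}}
\allowdisplaybreaks

\begin{document}

\title{A Tight High-Accuracy Gradient-Tracking Bound over All Common Stepsize Policies for Distributed Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex rate of stochastic gradient tracking (GT) proved by Alghunaim and Yuan contains a network-dependent noise term. The rate is for a constant stepsize, and it leaves open how much of this term a better stepsize rule or a better output could remove.

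We answer this question for smooth convex problems of unrestricted dimension with bounded heterogeneity at the optimum. The weights are static, symmetric and positive semidefinite, and the accuracy $\epsilon$ is high enough that the centralized noise term of the rate dominates its deterministic term. For $n$ agents, smoothness $L$, initial distance $R$ and noise variance $\sigma^2$, let $N=\sigma^2R^2/(n\epsilon^2)$ and $M=n^2L\epsilon/\sigma^2$. In the worst case over networks with spectral gap $p\le1/2$, constant stepsizes need $\Theta(N(1+\sqrt{M/p}))$ iterations, so the known bound is tight for them. Over all stepsize policies common to the agents, including adaptive and signed ones, and over all output rules, the complexity is $\Theta(N(1+\min\{\sqrt{M/p},\,p^{-1}\log(2+M)\}))$. Periodic pulses attain it. In a narrower accuracy range we determine the complexity on every vertex-transitive network. In that range, on tori of dimension $D\ge3$, varying the stepsize improves the order of the complexity exactly when $D\ge5$.
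\end{abstract}

\section{Introduction}
We study a network of $n\ge2$ agents whose joint task is
\begin{equation}\label{problem}
\min_{x\in\real^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\define\Ex[F_i(x;\xi_i)].
\end{equation}
Agent $i$ sees its convex cost $f_i$ through the stochastic gradients $q_i^k\define\nabla F_i(x_i^k;\xi_i^k)$, and it gives weight $w_{ij}\ge0$ to messages from agent $j$. The adapt-then-combine gradient-tracking (ATC-GT) method \cite{xu}, run with stepsizes $\alpha_k$, is
\begin{equation}\label{gt}
x_i^{k+1}=\sum_jw_{ij}(x_j^k-\alpha_kg_j^k),\qquad
g_i^{k+1}=\sum_jw_{ij}(g_j^k+q_j^{k+1}-q_j^k),
\end{equation}
started from $g_i^0=q_i^0$ and a common point $x_i^0=x^0$.

Suppose that the costs are $L$-smooth, the noise variance is at most $\sigma^2$, and $\|x^0-x^\star\|\le R$. Let $p$ be the spectral gap and $\varsigma_\star^2\define\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. Alghunaim and Yuan \cite[Theorem 1]{AY} showed that a tuned constant stepsize reaches accuracy $\epsilon$ within
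\begin{equation}\label{AYrate}
\mathcal O\left(\frac{\sigma^2R^2}{n\epsilon^2}+\frac{\sqrt L\,\sigma R^2}{\sqrt p\,\epsilon^{3/2}}+\frac{LR^2+\varsigma_\star^2/L}{p\,\epsilon}\right)
\end{equation}
iterations. When $\varsigma_\star\le LR$, this equals $\mathcal O\big(N(1+\sqrt{M/p}+M/(np))\big)$, where
\begin{equation}\label{NM}
N\define\frac{\sigma^2R^2}{n\epsilon^2},\qquad M\define\frac{n^2L\epsilon}{\sigma^2}.
\end{equation}
Here $N$ is the noise term of centralized minibatch SGD. The middle term of \eqref{AYrate} determines when GT reaches linear speedup, and \cite{AY} removed a logarithmic factor from it.

We ask how much further this term can be reduced while the recursion \eqref{gt} is kept as it is. We allow a coordinator who sees the data of all agents to pick any real $\alpha_k$ at each iteration and to compute any output at the end. To isolate the middle term, we work at accuracies where the first term of \eqref{AYrate} dominates the last; see \eqref{range}. There, on the worst networks, the coordinator cannot bring linear speedup forward by more than a constant factor. Before linear speedup sets in, however, it can reduce the polynomial dependence on $M$ to a logarithmic one, and no further.

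\subsection{Related works}
GT was introduced in \cite{xu,next,diging}. The stochastic bounds of \cite{pu,xin} were sharpened in \cite{kls,unified} and then in \cite{AY}. For decentralized SGD, Takezawa, Koloskova and Stich \cite{tks} replaced the inverse gap in the noise term by an average over the spectrum, which is our $S(1)$ below. Vogels, Hendrikx and Jaggi \cite{vogels} had earlier related the effect of the topology to its spectral dimension.

The closest lower bound is due to Alghunaim, Cai and Sayed \cite{acs}. For a variant of \eqref{gt}, they unroll the disagreement recursion, prove a full-spectrum upper bound, and match the worst-case network factor on well-conditioned strongly convex costs. Their lower bound concerns the iterates under a constant stepsize. Fixed-stepsize lower bounds for the analogous convex noise term of local SGD appear in \cite{woodworth,glasgow}. Such bounds do not decide our question, because schedules turn out to beat every constant stepsize.

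Methods that add minibatching and repeated or accelerated gossip are faster than \eqref{gt} \cite{lu,kak}. In particular, Kluger, Attia and Koren \cite{kak} give nearly matching convex bounds for general linear-span methods. Their lower bound is of order $N$ in our accuracy range, so the slowdown that we prove is specific to GT.

We borrow several ideas. Waiting for agreement between updates is the principle of multi-round gossip \cite{lu}. Drori and Shamir \cite{drori} used noise in fresh orthogonal directions for SGD lower bounds. Smoothing a maximum is a standard way to build hard convex functions \cite{guzman}. The covering step in Lemma \ref{lem:pack} is the discrete form of F. Riesz's rising sun lemma.

\begin{table}[t]
\centering
\caption{Iterations to accuracy $\epsilon$, divided by $N$, in the range \eqref{range} with $\varsigma_\star\le LR$.}
\label{table}
\renewcommand{\arraystretch}{1.4}
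\begin{tabular}{llll}\toprule
\textsc{Reference}&\textsc{Stepsize}&\textsc{Iterations}$/N$&\textsc{Remark}\\\midrule
\cite{AY}&constant&$\mathcal O(1+\sqrt{M/p})$&upper bound\\
This work&constant&$\Theta(1+\sqrt{M/p})$&worst network with gap $p\le1/2$\\
This work&any common policy&$\Theta(1+\min\{\sqrt{M/p},\,p^{-1}\log(2+M)\})$&worst network with gap $p\le1/2$\\
This work&any common policy&$\Theta(\Phi(M))$, see \eqref{Phi}&vertex-transitive, $M^2S(1)\le np$\\
This work&any common policy&$\Theta(M^{\min\{1/2,\,2/D\}})$&torus, fixed $D\ge3$, $1\le M\le c_Dn^{1/2-1/D}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
The following statements refer to the accuracy range \eqref{range}; see also Table \ref{table}.
\begin{itemize}
\item On every vertex-transitive network, we prove a lower bound that holds for all common stepsize policies and all output rules. The hard problems are high-dimensional, with identical local costs and bounded additive noise. For constant stepsizes, the same argument shows that the middle term of \eqref{AYrate} is tight.
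\item We analyze GT with periodic pulses, for heterogeneous costs and without transitivity. This matches the lower bound in the worst case over networks with a given gap $p\le1/2$. The gain over \eqref{AYrate} can be of order $\sqrt n/\log n$.
\item When also $M^2S(1)\le np$, the two bounds match on each vertex-transitive network. The complexity is then an explicit function of the whole spectrum.
\end{itemize}

\section{ATC-GT, Stepsize Policies and Assumptions}
This section fixes the notation, the problem class and the complexity measures. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise.

\subsection{GT in network notation}
Bold letters denote stacked local vectors and bars denote network averages. With $W=[w_{ij}]$ and $\W=W\otimes I$, recursion \eqref{gt} becomes
\begin{equation}\label{gtnet}
\x^{k+1}=\W(\x^k-\alpha_k\g^k),\qquad \g^{k+1}=\W(\g^k+\q^{k+1}-\q^k).
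\end{equation}
We write $\Pm\x\define\x-\one\otimes\bar x$ for the disagreement.

The \emph{history} at iteration $k$ consists of a random seed and the iterates, samples, loss values and stochastic gradients of all agents up to iteration $k$. A \emph{policy} selects one stepsize $\alpha_k\in\real$ for all agents, as a measurable function of this history. After $K$ iterations it returns a point $\hat x$, which may be any measurable function of the history. The policy knows $W,L,R,\sigma$ and $\epsilon$.

\subsection{Assumptions}
Our assumptions are those of \cite{AY}.

\begin{assumption}[\textsc{Weight matrix}]\label{as:W}
$W$ is fixed, nonnegative, symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. We set $\lambda\define\lambda_2\in(0,1)$ and $p\define1-\lambda$.
\end{assumption}

\begin{assumption}[\textsc{Objective function}]\label{as:f}
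Every $f_i$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.
\end{assumption}

\begin{assumption}[\textsc{Gradient noise}]\label{as:noise}
Given the seed and the samples drawn before iteration $k$, the errors $v_i^k\define q_i^k-\nabla f_i(x_i^k)$ are independent across agents, have mean zero, and have second moment at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

Fix $W$. Let $K^\star$ be the least $K\ge1$ for which some policy guarantees $\Ex f(\hat x)-f^\star\le\epsilon$ on all problems, of any dimension, that satisfy Assumptions \ref{as:f}--\ref{as:noise} and $\varsigma_\star\le LR$. Define $\Kc$ in the same way for policies with $\alpha_0=\alpha_1=\cdots$. We study these quantities in the range
\begin{equation}\label{range}
0<\epsilon\le\min\Big\{c_0LR^2,\ \frac{p\sigma^2}{nL}\Big\},\qquad c_0=10^{-9}.
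\end{equation}
The second restriction is equivalent to $M\le np$. We have not optimized any numerical constant.

The network enters through
\begin{equation}\label{hS}
h(t)\define\frac1n\sum_{j=2}^n\lambda_j^{2t},\qquad
S(\tau)\define\sum_{i\ge1}h(i\tau)=\frac1n\sum_{j=2}^n\frac{\lambda_j^{2\tau}}{1-\lambda_j^{2\tau}},\qquad
\bar S(\tau)\define\frac{\lambda^{2\tau}}{1-\lambda^{2\tau}},
\end{equation}
and through the slowdown factor
\begin{equation}\label{Phi}
\Phi(M)\define\min_{\tau\in\{1,2,\dots\}}\ \tau\max\big\{1,\sqrt{MS(\tau)}\big\}.
\end{equation}
Note that $S\le\bar S\le nS$ and $\bar S(1)\le1/p$.

We call $W$ \emph{vertex-transitive} if any agent can be mapped to any other by a permutation $\pi$ that satisfies $w_{\pi(i)\pi(j)}=w_{ij}$ for all $i,j$. Examples are lazy random walks on Cayley graphs, including rings, tori and hypercubes, and the matrix
\[
W_\lambda\define\lambda I+(1-\lambda)\tfrac1n\one\one^{\mathsf T}.
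\]

\section{Error Recursion}
We first solve \eqref{gtnet} for an arbitrary stepsize sequence. Fix an orthonormal eigenbasis of $W$ on $\one^\perp$. A \emph{mode} is a basis vector $\phi$ together with its eigenvalue $\theta\in[0,\lambda]$. For a stacked vector $\x$, put $\check x\define\sum_i\phi_ix_i$. The sum of $\|\check x\|^2$ over all modes is $\|\Pm\x\|^2$.

\begin{lemma}[\textsc{Decomposed recursion}]\label{lem:modes}
For any real stepsizes, $\bar x^{k+1}=\bar x^k-\alpha_k\bar q^k$. In every mode, $\check g^0=\check q^0$, $\check x^0=0$, and for $k\ge1$,
\begin{align}
\check g^k&=\theta\check q^k-(1-\theta)\sum_{l=1}^{k-1}\theta^{k-l}\check q^l,\label{gmode}\\
\check x^k&=-\sum_{l<k}\theta^{k-l}\alpha_l\check g^l=-\sum_{l<k}\theta^{k-l}c_l\check q^l.\label{xmode}
\end{align}
Here, for the given $k$, we set $A_l\define\sum_{j=l}^{k-1}\alpha_j$, and $c_l\define\theta\alpha_l-(1-\theta)A_{l+1}$ if $l\ge1$, while $c_l\define\alpha_0$ if $l=0$.
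\end{lemma}
\begin{proof}
Averaging \eqref{gtnet} gives $\bar g^k=\bar q^k$ and hence the first claim. Equation \eqref{gmode} follows by induction from $\check g^1=\theta\check q^1$. For \eqref{xmode}, unroll $\check x^{k+1}=\theta(\check x^k-\alpha_k\check g^k)$ and collect the coefficient of each $\check q^l$.
\end{proof}

We now describe the hard problems. Given a horizon $K$, let $m=2n^2K^2$ and write $x=(u,y)\in\real^{1+m}\times\real^m$. Let $u_0$ be the first coordinate of $u$. Put
\[
r=\frac R2,\qquad G=\frac{120\epsilon}{r},\qquad H=\frac{\sqrt{L\epsilon}}{30},\qquad\hat\sigma=\frac{\sigma}{\sqrt2}.
\]
The starting point $x^0$ has $u_0=r$ and all other coordinates zero. Condition \eqref{range} gives
\begin{equation}\label{params}
G\le\frac H2,\qquad\frac HL\le\frac r4,\qquad
\eta\define\frac{H}{\hat\sigma}\sqrt{\frac np}\le\frac1{20},\qquad
\delta\define\frac{nG^2}{\hat\sigma^2}=\frac{115200}{N}\le\frac p{1600}.
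\end{equation}
Define
\begin{equation}\label{psi}
\psi^0(x)=\max\{G\|u\|,H\|y\|\},\qquad
\psi^\pm(x)=\max\Big\{\psi^0(x),\ \frac G2\Big(\frac r4\pm u_0\Big)\Big\}.
\end{equation}
Let $f^0,f^+,f^-$ be the corresponding Moreau envelopes, $f(x)=\min_z\{\psi(z)+\frac L2\|x-z\|^2\}$. In the problem associated with $f\in\{f^0,f^+,f^-\}$, every agent has the loss
\[
F_i(x;\xi)=f(x)+\hat\sigma\langle(0,\xi),u\rangle+\hat\sigma\langle\xi,y\rangle .
\]
The samples $\xi_i^k$ are independent and uniform on the $2m$ signed coordinate vectors of $\real^m$. The noise therefore has mean zero and norm $\sigma$, and $\varsigma_\star=0$.

\begin{lemma}[\textsc{Hard functions}]\label{lem:hard}
Under \eqref{range}, the three functions satisfy Assumption \ref{as:f} and the following hold.
\begin{enumerate}
\item[(a)] $(f^+(x)-\min f^+)+(f^-(x)-\min f^-)\ge4\epsilon$ for all $x$.
\item[(b)] The three functions have equal values and gradients wherever $\|u\|\ge r/2$.
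\item[(c)] $\nabla f^0(u,y)=(au,a'y)$, where the scalars $a,a'$ depend only on $(\|u\|,\|y\|)$ and satisfy $|a|\|u\|\le G$ and $|a'|\|y\|\le H$.
\item[(d)] If $a\ne0$, then $\|y\|\le(G/H)\|u\|+2H/L$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:hard}.\end{proof}

\begin{remark}[\textsc{Idea of the construction}]\rm
By (a) and (b), no output can be accurate for both $f^+$ and $f^-$ until some agent enters the region $\|u\|<r/2$. By (d), the slope that leads there is visible only inside a narrow tube around $y=0$. Gradient noise pushes the agents out of this tube, and gossip needs time to bring them back.
\end{remark}

Let $\mathcal E$ be the event that the $nK$ samples $\xi_i^k$ with $k<K$ are pairwise orthogonal. A union bound gives $\Pr(\mathcal E)\ge1-\binom{nK}2/m\ge3/4$.

\begin{lemma}[\textsc{Coupled error inequalities}]\label{lem:coupled}
Let Assumption \ref{as:W} and \eqref{range} hold, and let $W$ be vertex-transitive. Fix any outcome in $\mathcal E$ and any real $\alpha_0,\dots,\alpha_{K-1}$, and run GT on $f^0$. For $k\le K$, the norms $U_k\define\|u_i^k\|$ and $s_k\define\|y_i^k\|$ do not depend on $i$, so all agents share the scalar $a=a_k$ of Lemma \ref{lem:hard}. With $\rho_k\define\|\bar u^k\|\le U_k$, we have
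\begin{align}
\rho_{k+1}^2&\ge\rho_k^2-2G|\alpha_k|\rho_k\,\ind\{a_k\ne0\}+\frac{\alpha_k^2\hat\sigma^2}n\qquad(k<K),\label{avg}\\
s_k^2&\ge\frac{\hat\sigma^2}5\sum_{l<k}\alpha_l^2\,h(2(k-l)),\label{spread}\\
U_k&\le2\rho_k+s_k.\label{compare}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:coupled}.\end{proof}

Inequality \eqref{spread} shows that no choice of stepsizes can use the tracker's memory or the curvature of $f^0$ to cancel the noise. The next lemma limits the total length of the steps that can be taken while the right side of \eqref{spread} is small.

\begin{lemma}[\textsc{Packing of steps}]\label{lem:pack}
Let Assumption \ref{as:W} hold and let $M'>0$. Suppose that $b_0,\dots,b_{K-1}\in[0,1]$ satisfy
\[
\sum_{l<k}b_l^2\,h(2(k-l))\le1/M'\qquad\text{whenever }b_k>0 .
\]
If $\sum_kb_k\ge2/p$, then $\sum_kb_k\le48K/\Phi(M')$.
\end{lemma}
\begin{proof}See Appendix \ref{app:pack}.\end{proof}

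\section{Complexity Results}
Theorem \ref{thm:lower} gives the lower bound, Theorem \ref{thm:upper} gives the upper bound, and Theorem \ref{thm:tight} combines them. A comparison with \cite{AY} follows.

\begin{theorem}[\textsc{Lower bound}]\label{thm:lower}
Let Assumption \ref{as:W} and \eqref{range} hold, and let $W$ be vertex-transitive. Then
\begin{equation}\label{lower}
K^\star\gtrsim N\,\Phi(M),\qquad \Kc\gtrsim N\max\big\{1,\sqrt{MS(2)}\big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

A \emph{pulsed schedule} with period $\tau$ sets $\alpha_k=\alpha$ at the iterations $k_j=k_0+j\tau$, $j\ge0$, and $\alpha_k=0$ at all others. Recursion \eqref{gt} runs unchanged between pulses, and those iterations are counted.

\begin{theorem}[\textsc{Pulsed stepsizes}]\label{thm:upper}
Let Assumptions \ref{as:W}--\ref{as:noise} hold. Take integers $\tau,T\ge1$, an integer $k_0\ge0$ with $\lambda^{k_0}\varsigma_\star\le LR$, and $0<\alpha\le p/(20L)$. Then
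\begin{equation}\label{upper}
\frac1T\sum_{j<T}\Ex\Big[f(\bar x^{k_j})-f^\star+\frac Ln\|\Pm\x^{k_j}\|^2\Big]
\lesssim\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}n+L\alpha^2\sigma^2\Big(S(\tau)+\frac{\alpha^2L^2}pS(1)\bar S(\tau)\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\begin{theorem}[\textsc{Tight complexity}]\label{thm:tight}
Let Assumption \ref{as:W} and \eqref{range} hold.
\begin{enumerate}
\item[(a)] For every $W$,
\begin{equation}\label{worst}
\Kc\lesssim N\Big(1+\sqrt{M/p}\Big),\qquad
K^\star\lesssim N\Big(1+\min\Big\{\sqrt{M/p},\ \frac{\log(2+M)}p\Big\}\Big).
\end{equation}
For every $n\ge2$ and $\lambda\in[1/2,1)$, both bounds hold with $\asymp$ when $W=W_\lambda$.
\item[(b)] If $W$ is vertex-transitive and $M^2S(1)\le np$, then $K^\star\asymp N\Phi(M)$.
\end{enumerate}
All these upper bounds are achieved by nonadaptive pulsed schedules, with $\tau=1$ in the case of $\Kc$.
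\end{theorem}
\begin{proof}See Appendix \ref{app:tight}.\end{proof}

Thus no refined analysis and no post-processing can improve the worst-case order of the middle term of \eqref{AYrate} for constant stepsizes. Pulses improve it when $\sqrt{Mp}$ is large compared with $\log(2+M)$. The restriction $\varsigma_\star\le LR$ is mild: by Theorem \ref{thm:upper}, a larger value costs only $\lceil p^{-1}\log(\varsigma_\star/(LR))\rceil$ initial iterations with zero stepsize.

\begin{remark}[\textsc{The transient time cannot be improved}]\rm
The bound \eqref{AYrate} gives linear speedup once $M\le p$, that is, once $N\ge n^3L^2R^2/(p^2\sigma^2)$. Conversely, take $W_\lambda$ with $\lambda\ge1/2$, and suppose that $K^\star\le AN$ at some accuracy in \eqref{range}. Bernoulli's inequality gives $p^{-1}\log(2+M)\ge\log(1+M/p)$. Theorem \ref{thm:tight}(a) then forces $M\le C_Ap$, with $C_A$ depending only on $A$. Hence $N\ge n^3L^2R^2/(C_A^2p^2\sigma^2)$. In this sense the transient time of order $n^3/(1-\lambda)^2$ that follows from \cite{AY} is optimal over all policies.
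\end{remark}

\begin{remark}[\textsc{Scope}]\rm
The lower bound uses dimension $4n^2K^2+1$. It does not cover agent-dependent stepsizes, strongly convex costs, or accuracies outside \eqref{range}. For a general vertex-transitive $W$, we do not know whether the extra condition in Theorem \ref{thm:tight}(b) can be dropped. It is used only to absorb the last term of \eqref{upper}.
\end{remark}

\section{Network Examples}
We evaluate the bounds on two families of sparse networks.

\begin{corollary}[\textsc{Expanders and tori}]\label{cor}
Let Assumption \ref{as:W} and \eqref{range} hold, and let $M\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $W$ is vertex-transitive, $w_{ii}\ge1/2$ and $p\ge p_0>0$. Then, with constants depending only on $p_0$,
\[
\Kc\asymp N\sqrt M,\qquad K^\star\asymp N\log(2+M).
\]
\item[(b)] Suppose that $W$ is the simple random walk with holding probability $1/2$ on the torus $\mathbb Z_\ell^D$, where $\ell,D\ge3$ and $n=\ell^D$. There is $c_D>0$ such that, for $M\le c_Dn^{1/2-1/D}$ and with constants depending only on $D$,
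\[
\Kc\asymp N\sqrt M,\qquad K^\star\asymp NM^{\min\{1/2,\,2/D\}}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:tight}.\end{proof}

\textbf{Expanders.} If $p\sigma^2\le c_0nL^2R^2$, the value $M=np$ lies in the range \eqref{range}. There the best constant stepsize needs order $N\sqrt n$ iterations, while the best policy needs order $N\log n$.

\textbf{Tori.} A period $\tau$ permits pulses that are $\tau^{D/4}$ times longer, but they occur $\tau$ times less often. The trade is favorable only above dimension four. By Corollary \ref{cor}(b), irregular, multiscale and adaptive schedules do not move this threshold.

\appendices

\section{Hard Functions: Proof of Lemma \ref{lem:hard}}\label{app:hard}
Each $\psi$ in \eqref{psi} is convex and $H$-Lipschitz. We use the following standard facts about its envelope $f$ \cite[Chapters 6 and 10]{beck}. The function $f$ is convex and $L$-smooth, has the same minimizers and minimum as $\psi$, and satisfies $f\ge\psi-H^2/(2L)$. The unique minimizer $z=(z_u,z_y)$ in the definition of $f(x)$ satisfies
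\[
\nabla f(x)=L(x-z)\in\partial\psi(z),\qquad\|x-z\|\le H/L.
\]
The function $\psi^0$ is minimized at $0$. The function $\psi^\pm$ has minimum $Gr/12$, attained where $u_0=\mp r/12$ and all other coordinates vanish. These points lie within distance $13r/12\le R$ of $x^0$, so Assumption \ref{as:f} holds.

(a) Choose the sign with $\pm u_0\ge0$. Then $\psi^\pm(x)\ge Gr/8$, so
\[
f^\pm(x)-\min f^\pm\ge\frac{Gr}{24}-\frac{H^2}{2L}=5\epsilon-\frac{\epsilon}{1800}\ge4\epsilon.
\]

(b) Let $z$ be the minimizer for $\psi^0$. Since $\|z_u\|\ge r/2-H/L\ge r/4$, we have $\psi^\pm(z)=\psi^0(z)$. As $\psi^\pm\ge\psi^0$ everywhere, $z$ is also the minimizer for $\psi^\pm$.

(c) The function $f^0$ is invariant under separate orthogonal maps of $u$ and $y$. This gives the form of the gradient, where we set $a=0$ if $u=0$ and $a'=0$ if $y=0$. The two blocks of any subgradient of $\psi^0$ have norms at most $G$ and $H$.

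(d) If $H\|z_y\|>G\|z_u\|$, then $\psi^0$ does not depend on $u$ near $z$, and $a=0$. Otherwise
\[
\|y\|\le\frac GH\Big(\|u\|+\frac HL\Big)+\frac HL\le\frac GH\|u\|+\frac{2H}L .
\]

\section{Coupled Error Inequalities: Proof of Lemma \ref{lem:coupled}}\label{app:coupled}
Let $V_k$ be the span of the samples drawn before iteration $k$. Lemma \ref{lem:hard}(c) and induction give
\begin{equation}\label{span}
u_i^k\in\real\times V_k,\qquad y_i^k\in V_k.
\end{equation}
Let $\pi$ be a permutation that preserves $W$. The samples are orthonormal, so some orthogonal matrix $O$ satisfies $O\xi_i^k=\xi_{\pi(i)}^k$ for all $i$ and all $k<K$. The map $\tilde O=\mathrm{diag}(1,O,O)$ fixes $x^0$ and commutes with $\nabla f^0$. Induction in \eqref{gt} gives $\tilde Og_i^k=g_{\pi(i)}^k$ for $k<K$ and $\tilde Ox_i^k=x_{\pi(i)}^k$ for $k\le K$. By transitivity, $\|u_i^k\|$ and $\|y_i^k\|$ do not depend on $i$.

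\subsection*{Proof of inequality \eqref{avg}}
By Lemma \ref{lem:modes},
\[
\bar u^{k+1}=(1-\alpha_ka_k)\bar u^k-\alpha_k\hat\sigma(0,\bar\xi^k).
\]
The two terms are orthogonal by \eqref{span}, and $\|\bar\xi^k\|^2=1/n$. Hence $\rho_{k+1}^2=(1-\alpha_ka_k)^2\rho_k^2+\alpha_k^2\hat\sigma^2/n$. Expand the square and use $|a_k|\rho_k\le|a_k|U_k\le G$.

\subsection*{Proof of inequality \eqref{spread}}
Fix $k$ and a mode with $\theta>0$. The $y$-block of $\check q^l$ is $\hat\sigma\check\xi^l+\gamma^l$, where $\gamma^l=\sum_i\phi_i\nabla_yf^0(x_i^l)$. The vectors $\check\xi^l$ are orthonormal. Moreover $\|\gamma^l\|\le\sqrt nH$, and by \eqref{span}, $\gamma^l$ is orthogonal to $\check\xi^j$ for $j\ge l$. For $l<k$ define
\[
z_l\define\theta^{2(k-l)}c_l,\qquad\Psi\define\sum_{l<k}\theta^{k-l}z_l\check\xi^l,
\]
so that $\|\Psi\|\le\theta\|z\|$. From \eqref{xmode},
\[
-\langle\check y^k,\Psi\rangle=\hat\sigma\|z\|^2+\sum_{l<k}z_l\Big\langle\gamma^l,\sum_{j<l}\theta^{l-j}z_j\check\xi^j\Big\rangle .
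\]
By Cauchy--Schwarz, the absolute value of the last sum is at most
\[
\sqrt nH\|z\|\Big(\sum_{l<k}\sum_{j<l}\theta^{2(l-j)}z_j^2\Big)^{1/2}\le H\sqrt{n/p}\,\|z\|^2=\eta\hat\sigma\|z\|^2 .
\]
It follows that
\begin{equation}\label{ylower}
\theta\|\check y^k\|\ge(1-\eta)\hat\sigma\|z\|.
\end{equation}

Next we recover the stepsizes from $z$. For $l\ge1$ we have $c_l=\theta A_l-A_{l+1}$, and $A_k=0$. Thus $A_{l+1}=\sum_{l<j<k}\theta^{l-j}c_j$. Substituting this into $\theta\alpha_l=c_l+(1-\theta)A_{l+1}$ gives
\[
\theta^{2(k-l)+1}|\alpha_l|\le|z_l|+(1-\theta)\sum_{l<j<k}\theta^{j-l}|z_j| .
\]
This also holds for $l=0$, because $z_0=\theta^{2k}\alpha_0$. Young's convolution inequality yields $\theta^2\sum_l\theta^{4(k-l)}\alpha_l^2\le4\|z\|^2$. Together with \eqref{ylower} and $\eta\le1/20$, this gives
\[
\|\check y^k\|^2\ge\frac{\hat\sigma^2}5\sum_{l<k}\theta^{4(k-l)}\alpha_l^2 ,
\]
which is trivially true for $\theta=0$ as well. Sum over the modes and use $s_k^2\ge\|\Pm\mathbf y^k\|^2/n$.

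\subsection*{Proof of inequality \eqref{compare}}
We have $2G|\alpha_k|\rho_k\le2\delta\rho_k^2+\alpha_k^2\hat\sigma^2/(2n)$. So \eqref{avg} implies
\begin{equation}\label{slow}
\rho_{k+1}^2\ge(1-2\delta)\rho_k^2+\frac{\alpha_k^2\hat\sigma^2}{2n}.
\end{equation}
Since $1-2\delta\ge\lambda$, iterating gives
\begin{equation}\label{energy}
Z_k^2\define\sum_{l<k}\lambda^{k-l}\alpha_l^2\le\frac{2n\rho_k^2}{\hat\sigma^2}.
\end{equation}
Let $\Delta_i^k=u_i^k-(0,y_i^k)$. The linear map $(u,y)\mapsto u-(0,y)$ annihilates the noise, so it sends each $q_i^l$ to a vector of norm at most $G+H\le2H$. Apply this map to \eqref{xmode} and use the triangle inequality over $l$:
\[
\frac{\|\Pm\boldsymbol\Delta^k\|}{\sqrt n}\le2H\sum_{t=1}^k\Big(\lambda^t|\alpha_{k-t}|+|A_{k-t+1}|\max_{0\le\theta\le\lambda}\theta^t(1-\theta)\Big).
\]
By Cauchy--Schwarz, $\sum_t\lambda^t|\alpha_{k-t}|\le Z_k/\sqrt p$ and $|A_{k-t+1}|\le\sqrt t\,\lambda^{-t/2}Z_k$. Also
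\[
\theta^t(1-\theta)\le\lambda^{3t/4}(1-\theta)e^{-(1-\theta)t/4}\le\frac{4\lambda^{3t/4}}{et},\qquad
\sum_{t\ge1}\frac{\lambda^{t/4}}{\sqrt t}\le\int_0^\infty\frac{e^{-pt/4}}{\sqrt t}\,dt=\sqrt{\frac{4\pi}p}.
\]
Since $1+(4/e)\sqrt{4\pi}<7$, inequality \eqref{energy} gives
\[
\frac{\|\Pm\boldsymbol\Delta^k\|}{\sqrt n}\le\frac{14HZ_k}{\sqrt p}\le14\sqrt2\,\eta\rho_k\le\rho_k .
\]
Finally,
\[
U_k=\frac{\|\mathbf u^k\|}{\sqrt n}\le\rho_k+\frac{\|\Pm\boldsymbol\Delta^k\|+\|\Pm\mathbf y^k\|}{\sqrt n}\le2\rho_k+s_k .
\]

\section{Packing of Steps: Proof of Lemma \ref{lem:pack}}\label{app:pack}
Let $J$ be the last index with $b_J>0$, and set $B=\sum_{k<J}b_k$. Then $B\ge\frac12\sum_kb_k\ge1/p$. Put $\mu=B/(2J)\le1/2$. Define $\tilde b_k=b_k$ for $k<J$ and $\tilde b_k=\mu$ for all $k\ge J$, and let
\[
Q_k\define\sum_{l<\min\{k,J\}}b_l^2\,h(2(k-l)).
\]
By hypothesis, $Q_k\le1/M'$ whenever $k\le J$ and $b_k>0$. For $k\ge J$ we have $Q_k\le\lambda^{4(k-J)}Q_J$. Hence
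\begin{equation}\label{budget}
\sum_{l<J}b_l^2\sum_{t\ge1}\tilde b_{l+t}h(2t)=\sum_{k\ge0}\tilde b_kQ_k\le\frac{B+\mu/p}{M'}\le\frac{2B}{M'}.
\end{equation}

Call $l<J$ \emph{good} if $\tilde b_l+\dots+\tilde b_{l+t-1}\ge\mu t$ for every $t\ge1$. Any other $l<J$ starts an interval with average below $\mu$. This interval can be taken inside $[0,J)$, because all later entries equal $\mu$. Repeatedly select such an interval at the leftmost uncovered index that is not good. The selected intervals are disjoint, so their entries sum to at most $\mu J=B/2$. Therefore
\begin{equation}\label{goodmass}
\sum_{l\text{ good}}b_l\ge B/2 .
\end{equation}

Let $l$ be good. Then $b_l\ge\mu$, so $\tau_l\define\lceil b_l/\mu\rceil$ satisfies $\mu\tau_l/2\le b_l\le\mu\tau_l$. For every $t\ge1$,
\[
\tilde b_{l+1}+\dots+\tilde b_{l+t}\ge\mu\max\{t+1-\tau_l,0\}.
\]
The right side is the $t$-th partial sum of the sequence $(\mu\,\ind\{j\ge\tau_l\})_{j\ge1}$. As $h$ decreases to zero, summation by parts gives
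\[
\sum_{t\ge1}\tilde b_{l+t}h(2t)\ge\mu\sum_{t\ge\tau_l}h(2t)\ge\mu\tau_lS(4\tau_l).
\]
In the last step we kept only the blocks $(2j-1)\tau_l<t\le2j\tau_l$, $j\ge1$, on which $h(2t)\ge h(4j\tau_l)$.

Substituting into \eqref{budget} and using $b_l\ge\mu\tau_l/2$, we get
\[
\sum_{l\text{ good}}b_l\,\mu^2\tau_l^2S(4\tau_l)\le\frac{4B}{M'}.
\]
By \eqref{goodmass}, some good $l$ satisfies $\mu^2\tau_l^2M'S(4\tau_l)\le8$. Also $\tau_l\le2/\mu$, since $b_l\le1$. Taking $\tau=4\tau_l$ in \eqref{Phi} gives
\[
\Phi(M')\le\frac{12}\mu=\frac{24J}B\le\frac{48K}{\sum_kb_k}.
\]

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Work in the setting of Lemma \ref{lem:coupled}, and suppose that $\rho_{k''}<r/2$ for some $k''\le K$. We first show that $K$ must be large. Define
\[
\beta_k\define\frac{|\alpha_k|\hat\sigma^2}{2nGr}=\frac{|\alpha_k|\sigma^2}{480\,n\epsilon},\qquad
b_k\define\beta_k\,\ind\{a_k\ne0,\ \rho_k\le r,\ \beta_k\le1\}.
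\]
Whenever $\rho_k\le r$, inequality \eqref{avg} gives
\[
\rho_k^2-\rho_{k+1}^2\le4\delta r^2\big(\beta_k\ind\{a_k\ne0\}-\beta_k^2\big)\le4\delta r^2b_k .
\]
Let $k'$ be the last index before $k''$ with $\rho_{k'}\ge r$. It exists because $\rho_0=r$. By \eqref{slow}, $\rho_{k'+1}^2\ge(1-2\delta)r^2$. Summing over $k'<k<k''$ gives
\begin{equation}\label{need}
\sum_{k<K}b_k\ge\frac{3/4-2\delta}{4\delta}\ge\frac1{8\delta}\ge\frac{200}p .
\end{equation}

If $b_k>0$, then Lemma \ref{lem:hard}(d) and \eqref{compare} give $s_k\le(G/H)(2r+s_k)+2H/L$. Since $G/H\le1/2$,
\[
s_k\le\frac{4Gr}H+\frac{4H}L\le15000\sqrt{\epsilon/L}.
\]
On the other hand, \eqref{spread} reads $s_k^2\ge23040\,M(\epsilon/L)\sum_{l<k}\beta_l^2h(2(k-l))$. With $M'=10^{-4}M$, it follows that
\begin{equation}\label{constraint}
\sum_{l<k}\beta_l^2\,h(2(k-l))\le1/M'\qquad\text{whenever }b_k>0 .
\end{equation}
Because $b_l\le\beta_l$, Lemma \ref{lem:pack} applies. Using \eqref{need}, $\Phi(M')\ge\Phi(M)/100$ and $\delta\asymp1/N$, we obtain
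\[
K\ge\frac{\Phi(M')}{384\,\delta}\gtrsim N\Phi(M).
\]

Suppose in addition that the stepsize is constant, so $\beta_k\equiv\beta$. By \eqref{need}, we have $b_k=\beta\in(0,1]$ for some $k\ge1/p$. For this $k$,
\[
\sum_{t=1}^kh(2t)\ge(1-\lambda^{4k})S(2)\ge S(2)/2 .
\]
Hence \eqref{constraint} gives $\beta\le\min\{1,\sqrt{2/(M'S(2))}\}$. Since $K\beta\ge1/(8\delta)$ by \eqref{need}, we get $K\gtrsim N\max\{1,\sqrt{MS(2)}\}$.

Now take any policy whose horizon $K$ is below the relevant bound just derived. Run it on $f^0$, $f^+$ and $f^-$ with the same samples and seed. The argument above holds for every real stepsize sequence, so on $\mathcal E$ it holds for the sequence realized in the run on $f^0$. In that run, $\|u_i^k\|\ge\rho_k\ge r/2$ for all $i$ and all $k\le K$.

By Lemma \ref{lem:hard}(b) and induction on $k$, the three histories coincide on $\mathcal E$, and so do the three outputs. By Lemma \ref{lem:hard}(a), the expected errors on $f^+$ and $f^-$ sum to at least $4\epsilon\Pr(\mathcal E)\ge3\epsilon$. One of them exceeds $\epsilon$, which proves \eqref{lower}.

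\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $q_i^k=q_i^\star+e_i^k+v_i^k$, where $q_i^\star=\nabla f_i(x^\star)$ and $e_i^k=\nabla f_i(x_i^k)-q_i^\star$. Define
\begin{gather*}
\mathsf F=\sum_{j<T}\Ex[f(\bar x^{k_j})-f^\star],\qquad
X=\frac1n\sum_{j<T}\Ex\|\Pm\x^{k_j}\|^2,\qquad
Y=\frac1n\sum_{k=k_0}^{k_{T-1}}\Ex\|\Pm\x^k\|^2,\\
E_1=\frac1n\sum_{j<T}\Ex\|\e^{k_j}\|^2,\qquad
E_2=\frac1n\sum_{k=k_0}^{k_{T-1}}\Ex\|\e^k\|^2 .
\end{gather*}
These are finite by Assumptions \ref{as:f}--\ref{as:noise}.

We use the following descent inequality from \cite[Appendix B]{AY}, which is based on \cite[Lemma 8]{kunified}. Under Assumptions \ref{as:f}--\ref{as:noise}, a step $\bar x^{k+1}=\bar x^k-\alpha\bar q^k$ with $0<\alpha\le1/(4L)$ satisfies
\[
\Ex\|\bar x^{k+1}-x^\star\|^2\le\Ex\|\bar x^k-x^\star\|^2-\alpha\Ex[f(\bar x^k)-f^\star]+\frac{3\alpha L}{2n}\Ex\|\Pm\x^k\|^2+\frac{\alpha^2\sigma^2}n .
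\]
The average moves only at pulses, so telescoping gives
\begin{equation}\label{descent}
\mathsf F\le\frac{R^2}\alpha+\frac32LX+\frac{T\alpha\sigma^2}n .
\end{equation}
Convexity and smoothness give $\frac1n\sum_i\|\nabla f_i(x)-q_i^\star\|^2\le2L(f(x)-f^\star)$. Apply this at $\bar x^k$, and note that $\bar x^k=\bar x^{k_j}$ for $k_{j-1}<k\le k_j$. We get
\begin{equation}\label{Ebounds}
E_1\le4L\mathsf F+2L^2X,\qquad E_2\le4L\tau\mathsf F+2L^2Y .
\end{equation}

Since $\x^l=\x^0$ for $l\le k_0$, we can split the input as
\[
\q^l=\big(\q^\star+\e^0\,\ind\{l<k_0\}\big)+\mathbf v^l+\e^l\,\ind\{l\ge k_0\}.
\]
Equations \eqref{gmode}--\eqref{xmode} are linear in the input, so the disagreement splits into three parts. We mark them with the subscripts $0$, $v$ and $e$. Then $X\le3(X_0+X_v+X_e)$, and likewise for $Y$. Modes with $\theta=0$ have $\check x^k=0$ and are ignored. Put
\[
\gamma=\frac{\alpha L}p\le\frac1{20},\qquad I_0=\frac{\gamma^3R^2}\alpha,\qquad V=TL\alpha^2\sigma^2,\qquad\Lambda=\frac{\lambda^{2\tau}}{1-\lambda^\tau}.
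\]
We have $\Lambda\le2\bar S(\tau)$. Also $p\tau\Lambda\le1$, because $\lambda^{-\tau}-1\ge p\tau$.

\subsection*{The initial part}
By \eqref{gmode}, $\check g_0^k=\theta^{k-k_0}\iota$ for $k\ge k_0$. Here $\iota=\check q^\star$ if $k_0=0$, and $\iota=\theta^{k_0}\check q^\star-(\theta-\theta^{k_0})\check e^0$ otherwise. Summing over the modes,
\[
\frac1n\sum\|\iota\|^2\le(\lambda^{k_0}\varsigma_\star+LR)^2\le4L^2R^2 .
\]
By \eqref{xmode}, $\|\check x_0^{k_0+t}\|\le\alpha t\lambda^t\|\iota\|$. Since $\sum_tt^2\lambda^{2t}\le2/p^3$,
\begin{equation}\label{part0}
LX_0\le LY_0\le8I_0 .
\end{equation}

\subsection*{The noise part}
The vectors $\check v^l$ are martingale differences with $\Ex\|\check v^l\|^2\le\sigma^2$, and their coefficients in \eqref{xmode} are deterministic. Let $k$ be a pulse and put $\omega=\theta^{2\tau}$. If $i\tau<k-l\le(i+1)\tau$, then at most $i$ pulses lie strictly between $l$ and $k$. As $c_l$ is a difference of nonnegative numbers,
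\[
c_l^2\le\alpha^2\big(\ind\{l\text{ is a pulse}\}+(1-\theta)^2i^2\big).
\]
Using $\sum_ii^2\omega^i\le2\omega/(1-\omega)^3$ and $1-\theta\le1-\omega$, we get
\[
\Ex\|\check x_v^k\|^2\le\alpha^2\sigma^2\Big(\frac\omega{1-\omega}+(1-\theta)^2\,\frac{\theta^2(1-\omega)}{1-\theta^2}\sum_{i\ge1}i^2\omega^i\Big)\le\frac{3\alpha^2\sigma^2\omega}{1-\omega}.
\]
For $1\le t\le\tau$ we have $\check x_v^{k_{j+1}}=\theta^{\tau-t}\check x_v^{k_j+t}$. Hence $\Ex\|\check x_v^{k_j+t}\|^2\le3\alpha^2\sigma^2\theta^{2t}/(1-\omega)$, and these bounds sum over $t$ to $3\alpha^2\sigma^2\theta^2/(1-\theta^2)$. Summing over modes and pulses,
\begin{equation}\label{partv}
LX_v\le3VS(\tau),\qquad LY_v\le3VS(1).
\end{equation}

\subsection*{The gradient part}
For $k\ge k_0$, Lemma \ref{lem:modes} and Jensen's inequality give
\[
\|\check g_e^k\|^2\le2\|\check e^k\|^2+2(1-\theta)\sum_{l=k_0}^{k-1}\theta^{k-l}\|\check e^l\|^2 .
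\]
For $1\le t\le\tau$ we have $\check x_e^{k_j+t}=\theta^t\chi_j$, where $\chi_j=-\alpha\sum_{i\le j}\theta^{(j-i)\tau}\check g_e^{k_i}$. Young's inequality and the previous display give
\[
\sum_{j<T}\|\chi_j\|^2\le\frac{2\alpha^2}{(1-\theta^\tau)^2}\Big(\sum_{j<T}\|\check e^{k_j}\|^2+\frac{1-\theta}{1-\theta^\tau}\sum_{l=k_0}^{k_{T-1}}\|\check e^l\|^2\Big).
\]
To bound $X_e$, multiply by $\theta^{2\tau}$. To bound $Y_e$, multiply by $\sum_{t=1}^\tau\theta^{2t}\le(1-\theta^\tau)/(1-\theta)$. Since $1-\theta^\tau\ge1-\theta\ge p$ and $E_1\le E_2$, we obtain
\begin{equation}\label{parte}
X_e\le\frac{2\alpha^2}{p^2}(E_1+p\Lambda E_2),\qquad Y_e\le\frac{4\alpha^2}{p^2}E_2 .
\end{equation}

\subsection*{Combining the parts}
From \eqref{Ebounds}--\eqref{parte} and $p\tau\Lambda\le1$,
\begin{align*}
LY&\le24I_0+9VS(1)+48\gamma^2\tau\mathsf F+24\gamma^2LY,\\
LX&\le24I_0+9VS(\tau)+48\gamma^2\mathsf F+12\gamma^2LX+12\gamma^2p\Lambda\,LY .
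\end{align*}
The first line gives $LY\le48I_0+18VS(1)+96\gamma^2\tau\mathsf F$. Substitute this into the second line and use $\gamma^2\le1/400$:
\[
LX\le27I_0+10VS(\tau)+223\gamma^2p\Lambda\,VS(1)+\mathsf F/7 .
\]
Combined with \eqref{descent}, this yields
\[
\mathsf F+LX\lesssim\frac{R^2}\alpha+\frac{T\alpha\sigma^2}n+V\big(S(\tau)+\gamma^2p\Lambda S(1)\big).
\]
Divide by $T$ and use $\gamma^2p\Lambda\le2\alpha^2L^2\bar S(\tau)/p$ to get \eqref{upper}.

\section{Proofs of Theorem \ref{thm:tight} and Corollary \ref{cor}}\label{app:tight}

\subsection*{Stepsize selection}
Since $\varsigma_\star\le LR$, we may take $k_0=0$. Then $\tau=1$ is a constant stepsize. Let $\Sigma$ stand for either $S(\tau)$ or $\bar S(\tau)$. For a small absolute constant $c\le1/20$, set
\[
\alpha=\frac{c\,n\epsilon}{\sigma^2\max\{1,\sqrt{M\Sigma}\}},\qquad T=\Big\lceil\frac{R^2}{c\,\alpha\epsilon}\Big\rceil,\qquad\hat x=\frac1T\sum_{j<T}\bar x^{k_j}.
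\]
Then $\alpha L\le cM/n\le p/20$. The last parenthesis in \eqref{upper} is at most $2\Sigma$ in each of the following cases:
\begin{enumerate}
\item[i)] $\Sigma=\bar S(\tau)$, because $S\le\bar S$ and $S(1)\le1/p$;
\item[ii)] $\Sigma=S(\tau)$ and $M^2S(1)\le np$, because $\bar S\le nS$ and $\alpha L\le M/n$.
\end{enumerate}
In both cases the three terms on the right of \eqref{upper} are at most $c\epsilon$, $c\epsilon$ and $2c^2\epsilon$. By convexity, $\Ex f(\hat x)-f^\star\le\epsilon$ when $c$ is small enough. Since $N=(n/M)(LR^2/\epsilon)\ge1$, the number of iterations is
\begin{equation}\label{count}
\tau T\lesssim N\tau\max\{1,\sqrt{M\Sigma}\}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:tight}}
Case ii), minimized over $\tau$, and Theorem \ref{thm:lower} prove part (b).

For part (a), use case i). The choice $\tau=1$ gives the factor $1+\sqrt{M/p}$. The choice $\tau=\lceil p^{-1}\log(2+M)\rceil$ has $M\bar S(\tau)\le M/((2+M)^2-1)\le1$, and gives the factor $1+p^{-1}\log(2+M)$. This proves \eqref{worst}.

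Now let $W=W_\lambda$ with $\lambda\ge1/2$. Then $S=\frac{n-1}n\bar S\ge\bar S/2$. As $\bar S(2)\ge1/(64p)$, Theorem \ref{thm:lower} gives the claim for $\Kc$.

For $K^\star$, fix $\tau$ and put $z=2\tau\log(1/\lambda)\le4p\tau$, so that $\bar S(\tau)=1/(e^z-1)$. If $z\le1$, then $\bar S(\tau)\ge1/(8p\tau)$, and so $\tau\sqrt{M\bar S(\tau)}\ge\sqrt{M/(8p)}$. If $z>1$, then
\begin{equation}\label{logineq}
\log(2+M)\le z+\log(2+Me^{-z})\le z+1+\sqrt{Me^{-z}}\le3\max\{z,\sqrt{Me^{-z}}\}.
\end{equation}
Since $\tau\ge z/(4p)$ and $\bar S(\tau)\ge e^{-z}$, this gives
\[
\tau\max\Big\{1,\sqrt{M\bar S(\tau)}\Big\}\ge\frac{\log(2+M)}{12p}.
\]
Together with $\Phi\ge1$ and Theorem \ref{thm:lower}, the two cases prove the claim for $K^\star$.

\subsection*{Proof of Corollary \ref{cor}}
Since $M\le n$,
\begin{equation}\label{trace}
1+MS(\tau)\ge M\big(h(\tau)+1/n\big)=\frac Mn\operatorname{tr}W^{2\tau}.
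\end{equation}

(a) The upper bounds follow from \eqref{worst}. As $w_{ii}\ge1/2$, the right side of \eqref{trace} is at least $M4^{-\tau}$. With $\tau=2$, Theorem \ref{thm:lower} gives $\Kc\gtrsim N\sqrt M$. Inequality \eqref{logineq} with $z=\tau\log4$ gives $\Phi(M)\gtrsim\log(2+M)$.

(b) Here constants may depend on $D$. The eigenvalues are $1-\frac1D\sum_{a=1}^D\sin^2(\pi j_a/\ell)$, with integers $-\ell/2<j_a\le\ell/2$. Hence $p\asymp n^{-2/D}$ and
\[
h(t)\le\frac1n\sum_{j\in\mathbb Z^D\setminus\{0\}}\exp\Big(-\frac{8t\|j\|^2}{D\ell^2}\Big)\lesssim t^{-D/2}.
\]
As $D\ge3$, we get $S(\tau)\lesssim\tau^{-D/2}$. In particular, $M^2S(1)\le np$ holds when $c_D$ is small enough.

Conversely, at least $n(2\pi\sqrt\tau)^{-D}$ indices $j$ satisfy $|j_a|\le\ell/(2\pi\sqrt\tau)$ for all $a$. Their eigenvalues are at least $1-1/(4\tau)$, so $\frac1n\operatorname{tr}W^{2\tau}\gtrsim\tau^{-D/2}$. By \eqref{trace},
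\[
\max\{1,\sqrt{MS(\tau)}\}\asymp\max\{1,\sqrt M\,\tau^{-D/4}\}.
\]
Theorem \ref{thm:lower} and \eqref{count} with $\tau=1$ now give $\Kc\asymp N\sqrt M$. Finally,
\[
\Phi(M)\asymp\min_{\tau\ge1}\max\{\tau,\sqrt M\,\tau^{1-D/4}\}\asymp M^{\min\{1/2,\,2/D\}},
\]
and Theorem \ref{thm:tight}(b) completes the proof.

\begin{thebibliography}{99}
\bibitem{AY} S. A. Alghunaim and K. Yuan, ``An enhanced gradient-tracking bound for distributed online stochastic convex optimization,'' arXiv:2301.02855, 2023.
\bibitem{xu} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{IEEE CDC}, 2015.
\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
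\bibitem{pu} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Math. Program.}, 2021.
\bibitem{xin} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{kls} A. Koloskova, T. Lin, and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{NeurIPS}, 2021.
\bibitem{unified} S. A. Alghunaim and K. Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{tks} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
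\bibitem{acs} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
\bibitem{woodworth} B. Woodworth et al., ``Is local SGD better than minibatch SGD?'' in \emph{ICML}, 2020.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{kak} N. Kluger, A. Attia, and T. Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
\bibitem{drori} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{ICML}, 2020.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, 2015.
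\bibitem{beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{kunified} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
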